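# Keeping every basis of the quantum simplex method well conditioned

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum subroutines for the simplex method are efficient only while the basis is well conditioned, and they perform the ratio test only approximately. We ask whether a simplex method can be steered so that they apply at every iteration, on every linear program, without altering the constraint matrix. We show that this is possible. We perturb the right-hand side and the costs at random, within the feasibility and optimality tolerances, and follow Dantzig's parametric self-dual rule. Let $\rho$ be the $\ell_1$-norm of an optimal primal-dual pair, measured in units of the tolerances, and let the matrix have at most $d$ nonzeros per row and column. With probability $9/10$, the method stops after $\tilde O(d^{5/4}\rho^{3/2})$ pivots, and the condition numbers of all the bases it visits sum to $\tilde O(d^{13/4}\rho^{5/2})$. The dimensions enter only through logarithms. The method follows the same path when every ratio test has an adversarial error of size $1/\mathrm{poly}(\rho,\log mn)$. This gives a quantum simplex method with a bound on its total running time. Both perturbations are necessary, and so is a polynomial dependence on $\rho$.

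## 1 Introduction

The simplex method solves one linear system after another, and the accuracy of each solve depends on the condition number $\kappa$ of the current basis. Classical codes monitor $\kappa$ and rely on heuristics to keep it small. In the quantum subroutines of Nannicini (2024), $\kappa$ is a factor in the running time. Moreover, the quantum ratio test is approximate, and its cost grows as its tolerance shrinks. That paper bounds the cost of a single iteration, and it names the control of $\kappa$ as a subject for further study.

A small example shows that good data do not guarantee good bases. Consider
$$
\min \sum_{l=0}^n 4^{-l}x_l \quad\text{s.t.}\quad x_0\ge 1,\qquad x_l\ge 1+\tfrac32|x_{l-1}-2|\quad(l=1,\dots,n), \tag{1}
$$
with each absolute value written as two inequalities. The matrix has at most four nonzeros per row and column, and the optimal primal and dual solutions have entries of size $O(1)$. Yet the inverse of every optimal basis has norm at least $(3/2)^n$. This remains true after any small change of the right-hand side. The usual theoretical cure is to add noise to the matrix, but that destroys the sparsity on which the quantum subroutines depend.

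We therefore ask: *can every linear program be solved, within its tolerances, along a path on which all bases are well-conditioned submatrices of the original matrix, and which approximate ratio tests are able to follow?*

**Our results.** We consider the primal-dual pair
$$
\min\{c^\top x: Ax\ge b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y\le c,\ y\ge 0\},
$$
where $A\in[-1,1]^{m\times n}$, and we assume that optimal solutions $x^*,y^*$ exist. Equations can be written as pairs of inequalities. Let $N:=m+n$. Let $d_c\ge1$ bound the number of nonzeros in a column of $A$, and let $d\ge d_c$ bound the number in a row or column. Given a feasibility tolerance $\delta$ and an optimality tolerance $\epsilon$, let
$$
\rho\ \ge\ \max\Big\{1,\ \frac{\|x^*\|_1}{\delta}+\frac{\|y^*\|_1}{\epsilon}\Big\}
$$
be a known bound. This is the parameter, often written $Rr/\varepsilon$, that governs the quantum algorithms based on multiplicative weights. The notation $\tilde O$ hides factors polylogarithmic in $N$ and $\rho$.

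A basis $B$ of $(A\ \ -\mathrm{Id})$ is determined by its *kernel*. This is the nonsingular square submatrix $A_{IJ}$, where $J$ indexes the basic structural variables and $I$ indexes the rows whose slack is nonbasic. Inverting the block triangular matrix $A_B$ gives
$$
\kappa(A_B)\le(1+\|A\|)^2\,(1+\|A_{IJ}^{-1}\|),\qquad \|A\|\le d. \tag{2}
$$
We call a basis *$(\delta,\epsilon)$-optimal* if it becomes optimal after each entry of $b$ is changed by at most $\delta$ and each entry of $c$ by at most $\epsilon$. Finally, put
$$
\bar k:=\min\{\rho^2,\ \rho\sqrt{d_c}\},\qquad \Pi:=\rho\,\sqrt{\bar k}\,\min\{\bar k,d\}\ \le\ d^{5/4}\rho^{3/2}.
$$

**Theorem 1.** *With probability at least $9/10$, the randomly perturbed self-dual simplex method (Alg. 1) reaches a $(\delta,\epsilon)$-optimal basis in $\tilde O(\Pi)$ pivots, every kernel that it visits has order $\tilde O(\bar k)$, and*
$$
\sum_{\text{visited bases}}\|A_{IJ}^{-1}\|_F=\tilde O(\rho\,\Pi).
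$$
*In particular, the condition numbers of all visited bases sum to $\tilde O(d^{13/4}\rho^{5/2})$.*

The sum is what we would obtain from $\Pi$ bases with $\|A_{IJ}^{-1}\|_F=\tilde O(\rho)$ each. In general, not even the final basis can do better than $\Omega(\rho)$. The theorem makes no assumption on the submatrices of $A$, and the feasible region may be unbounded or degenerate.

The second result concerns ratio tests that may overshoot by a tolerance, and may then return any sufficiently violated row. This is the guarantee that the quantum ratio test provides.

**Theorem 2.** *There are tolerances of size $1/\mathrm{poly}(\rho,\log N)$ for which the following holds with probability at least $9/10$. However the inexact ratio tests choose their answers, the method visits only bases of the exact path, in the same order, and returns a $(\delta,\epsilon)$-optimal basis.*

Together, the two theorems bound every quantity in the running time of a quantum simplex method. With QRAM we obtain the following.

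**Theorem 3.** *If the data and the random perturbation are stored in QRAM, a quantum simplex method finds a $(\delta,\epsilon)$-optimal basis, with probability at least $2/3$, in time $\tilde O\big(\Pi(\sqrt N\min\{\bar k,d\}+\bar k^3)\big)$. For polylogarithmic $d$ this is $\tilde O(\sqrt N\rho^{3/2}+\rho^{9/2})$.*

Some limitations should be stated. The pivoting rule is the parametric one, and we prove nothing about the largest-coefficient or steepest edge rules. The solution returned is the basic solution for the perturbed data. The polynomial in Thm. 2 has high degree. We do not claim that Thm. 3 gives the fastest quantum algorithm for linear programming.

Sect. 2 reviews related work and Sect. 3 describes the method. Sect. 4 outlines the analysis, and Sect. 5 develops it. Sect. 6 treats the quantum implementation, and Sect. 7 lists open questions. All proofs are in the appendix.

## 2 Comparison with the existing literature

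The Harris (1973) ratio test and its refinement by Gill et al. (1989) use the feasibility tolerance to avoid small pivots. Nannicini (2024) quantizes this heuristic, without a resulting bound on $\kappa$. Ammann et al. (2023) estimate the cost of his subroutines on benchmark instances. Casablanca et al. (2026) give conditions under which a finite-precision simplex method pivots correctly, in terms of instance-dependent thresholds.

Smoothed analysis bounds both pivot counts (Spielman and Teng, 2004; Dadush and Huiberts, 2020; Bach and Huiberts, 2025) and condition numbers (Sankar et al., 2006), but it perturbs the matrix. So does the recent work of Chenakkod et al. (2026) on conditioning. Dadush and Hähnle (2016) bound the number of pivots under a conditioning hypothesis on the bases, whereas for us conditioning is the conclusion.

The closest work is that of Kelner and Spielman (2006) and Bach et al. (2025), who leave the matrix unchanged and perturb the right-hand side. Bach et al. bound the expected number of pivots polynomially in the dimension and in the ratio of the mean width of the feasible region to the tolerance. Their dependence on the tolerances is milder than ours. They assume exact arithmetic and do not bound the condition number of the bases. Table 1 summarizes the comparison.

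**Table 1.** Guarantees for simplex methods.

| Method | Perturbed data | Pivots | $\kappa$ along the path | Ratio test |
|---|---|---|---|---|
| Smoothed analysis | $A$, $b$ | polynomial in dimension and inverse noise | not addressed | exact |
| Bach et al. (2025) | bounds and costs | polynomial in dimension and width/tolerance | not bounded | exact |
| Nannicini (2024) | none | not bounded | assumed small | inexact |
| This paper | $b$, $c$ | $\tilde O(d^{5/4}\rho^{3/2})$ | sum is $\tilde O(d^{13/4}\rho^{5/2})$ | inexact |

Other quantum algorithms do have total running times that are polynomial in $\rho$ and sublinear in $N$ (van Apeldoorn and Gilyén, 2019; Bouland et al., 2023). On dense matrices they are faster than Thm. 3. They are not pivoting methods and do not produce a basis.

Several of our tools are borrowed.

- The algorithm is due to Dantzig (1963), and random perturbation vectors for it appear in the textbook of Vanderbei (2020).
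- The injectivity used in Prop. 2 is that of Minty (1962). It underlies the area estimates for monotone maps of Alberti and Ambrosio (1999). A related change of variables is used for objective perturbation by Chaudhuri et al. (2011).
- Bounding small slacks by translating a log-Lipschitz density is a technique from the shadow vertex literature cited above.
- The existence of approximate solutions with support $\tilde O(\rho^2)$ goes back to Althöfer (1994) and Lipton and Young (1994).

## 3 Overview of the self-dual simplex method

We treat the primal and the dual together. Define
$$
M:=\begin{pmatrix}0&-A^\top\\ A&0\end{pmatrix},\qquad q^0:=\frac1\rho\begin{pmatrix}c/\epsilon\\-b/\delta\end{pmatrix},\qquad z^*:=\frac1\rho\begin{pmatrix}x^*/\delta\\ y^*/\epsilon\end{pmatrix},
$$
and let $q_i:=\min\{q^0_i,3\}$. The matrix $M$ is skew-symmetric, and $\|z^*\|_1\le1$. If $q_i^0>3$, then the $i$-th slack at $z^*$ is positive both before and after clipping, so $z_i^*=0$. Hence
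$$
w^*:=Mz^*+q\ge0,\qquad z^{*\top}w^*=0,\qquad \|q\|_\infty\le3 .
$$

Put $L:=\ln(100N)>5$ and $T:=6L\rho$. The perturbation $\xi\in\mathbb R^N$ has independent logistic entries centered at $2L$, with distribution function
$$
\Phi(\theta):=\frac1{1+e^{2L-\theta}}.
$$
As $t$ increases from $0$ to $T$, the method follows the solution of
$$
w=Mz+tq+\xi,\qquad z\ge0,\quad w\ge0,\quad z^\top w=0. \tag{3}
$$

We identify a kernel $A_{IJ}$ with the set $K\subseteq\{1,\dots,N\}$ of indices of its columns and rows. Thus $K$ is a kernel exactly when $M_{KK}$ is nonsingular, and $K=\emptyset$ is the slack basis. We write $\bar K$ for the complement of $K$, and
$$
k_K:=|I|=|J|,\qquad H_K:=M_{KK}^{-1},\qquad F_K:=\|A_{IJ}^{-1}\|_F\ge\|H_K\|.
$$
The basic solution of $K$ has $z_{\bar K}=0$ and $w_K=0$, and
$$
z_K=t\,u^K-H_K\xi_K,\qquad u^K:=-H_Kq_K .
$$
Its *basic values* form the vector $\beta^K(t):=(z_K,w_{\bar K})\in\mathbb R^N$. This vector is affine in $t$, and its slope $\dot\beta^K$ does not depend on $\xi$. We say that $K$ is *optimal at $t$* if $\beta^K(t)\ge0$.

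If the nonbasic variables $\nu=(w_K,z_{\bar K})$ are made nonzero, the basic variables become $\beta^K(t)+\bar M^K\nu$. Here the *tableau* is the skew-symmetric matrix
$$
\bar M^K=\begin{pmatrix}H_K&-H_KM_{K\bar K}\\ M_{\bar KK}H_K& M_{\bar K\bar K}-M_{\bar KK}H_KM_{K\bar K}\end{pmatrix}. \tag{4}
$$

For a tolerance $\omega>0$, the subroutine RatioTest$(\beta,v,\bar s,\omega)$ may give either of two answers:

- "none", provided that $\beta+\bar sv\ge-\omega\mathbf 1$;
- a pair $(s,a)$ with $0\le s\le\bar s$, $\ \beta+sv\ge-\omega\mathbf 1$ and $(\beta+sv)_a\le-\omega/2$.

The second is the guarantee established in the analysis of FindRow in Nannicini (2024). For $\omega=0$ we mean the exact test. It returns the largest feasible step and the blocking index, or "none" if that step is at least $\bar s$.

**Algorithm 1.** Perturbed self-dual simplex method.

1. **Input:** $A,b,c$, parameters $\rho,\delta,\epsilon$, tolerances $\omega_1,\omega_2$.
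2. **Output:** a kernel $K$, and a time $t\ge T/2$ at which $K$ is optimal.
3. Draw $\xi$. Set $K\leftarrow\emptyset$ and $t\leftarrow0$.
4. Call RatioTest$(\beta^K(t),\dot\beta^K,T-t,\omega_1)$. If the answer is "none", return $K$ and $\max\{t,T-1\}$. If it is $(s,a)$, set $t\leftarrow t+s$.
5. Call RatioTest$(\beta^K(t),\bar M^K_{\cdot a},8T,\omega_2)$. Let $a'$ be the index it returns.
6. Set $K\leftarrow K\,\triangle\,\{a,a'\}$ and go to step 4.

Each round is one ordinary pivot. It is a dual simplex pivot if $a$ refers to a primal variable, and a primal simplex pivot otherwise.

**Proposition 1.** *Suppose that $\xi\in[L,3L]^N$.*

*(i) Every solution of (3) with $t\ge0$ satisfies $\|z\|_1\le3t$ and $|q^\top z|\le3L$.*

*(ii) If $K$ is optimal at some $t\ge T/2$, then its basis is $(\delta,\epsilon)$-optimal. The corresponding $x\ge0$ satisfies $Ax\ge b-\delta\mathbf 1$ and $-\delta\|y^*\|_1\le c^\top x-c^\top x^*\le\epsilon\|x^*\|_1$.*

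*(iii) Outside a null set of $\xi$, at most one basic value of any kernel vanishes at any time, and Alg. 1 with exact tests is well defined. It visits each kernel at most once, and each visited kernel is optimal on a subinterval of $[0,T]$ of positive length. The reciprocal of each pivot element is, up to sign, an entry of the next tableau.*

## 4 Analysis: overview

### 4.1 Preliminaries

The logistic density $\varphi=\Phi(1-\Phi)$ satisfies
$$
|(\ln\varphi)'|\le1,\qquad 0\le(\ln\Phi)'\le1,\qquad (\ln(1-\Phi))'=-\Phi. \tag{5}
$$
We have $\xi\in[L,3L]^N$ except with probability $2Ne^{-L}=1/50$. We do not condition on this event, so the entries of $\xi$ remain independent throughout.

We use the following symbols, where $z$ is the basic solution of $K$ at time $t$.

- $p_K(t):=\Pr\big(\beta^K(t)>0,\ \|z\|_1\le4T,\ |q^\top z|\le4L\big)$.
- $\theta_i:=-M_{iK}z_K-tq_i$. For $i\in K$ this equals $\xi_i$. For $i\notin K$ we have $w_i=\xi_i-\theta_i$.
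- $\chi_K:=\sum_{i\notin K}\Phi(\theta_i)$, the expected number of negative slacks given $z_K$.
- $\Lambda_k:=3(k+1)L$ and $g_k:=\min\{d,\,10(k+1)L\}$.
- $k_0:=\min\{100T^2,\,10T\sqrt{d_c}\}=\tilde O(\bar k)$.
- $P:=T\sqrt{k_0L}\,\min\{d,k_0L\}=\tilde O(\Pi)$.

### 4.2 High-level description

A union bound over bases cannot work, because there are exponentially many and they may be arbitrarily close to singular. Instead we compare volumes.

The pairs $(t,\xi)$ for which $K$ is optimal form a polyhedral cell. If we move each $\xi$ to $\xi-\lambda z$, the cell of $K$ is stretched by the factor $\det(\mathrm{Id}+\lambda H_K)$. By monotonicity, the stretched cells do not overlap. So the cells of ill-conditioned kernels have small total probability.

This alone does not prove Thm. 1, because a line crosses thin cells far more often than their volume suggests. The rate at which the path leaves a cell is proportional to its speed $u^K$, and this speed can itself be as large as $\|H_K\|$.

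The way out is that an ill-conditioned cell is thin in two directions, one primal and one dual. The volume comparison therefore controls the *second* moment of $F_K$. If we also move the time coordinate, it controls the second moment of $u^K$ as well. The Cauchy-Schwarz inequality then bounds the sum of $F_K$ over the whole path.

Once all bases are well conditioned, all pivot elements are large. A further small-ball estimate excludes near ties in the ratio tests, and this gives Thm. 2.

## 5 Details of the analysis

### 5.1 The volume of the cells

**Proposition 2.** *For every $t\in[0,T]$:*

*(i) $\sum_Kp_K(t)\le1$ and $\sum_Kp_K(t)F_K^2\le16eT^2$;*

*(ii) $\sum_{K:\,k_K=k}p_K(t)\le e^{-k/4}$ for every $k\ge k_0$.*

*Moreover:*

*(iii) $\int_0^T\sum_Kp_K(t)\,(1+\|u^K\|^2)\,dt\le132\,TL$.*

### 5.2 Basic values close to zero

To avoid factors of $N$, we first show that few constraints are close to being tight when a pivot occurs.

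**Proposition 3.** *With probability at least $0.99$, we have $\chi_K<\Lambda_{k_K}$ for every kernel $K$ and every $t$ at which $K$ is optimal and has a vanishing basic value.*

Let $\mathcal G$ be the event that $\xi\in[L,3L]^N$, that $\xi$ avoids the null set of Prop. 1, and that the conclusion of Prop. 3 holds. Then $\Pr(\mathcal G)\ge0.97$. Let $\mathcal E_K(t)$ be the event that
$$
\beta^K(t)\ge0,\qquad\|z\|_1\le3T,\qquad|q^\top z|\le3L,\qquad\chi_K\le\Lambda_{k_K}.
$$

**Proposition 4.** *Fix $t$ and $K$, and put $k=k_K$ and $h_k:=4kg_k+e\Lambda_k$.*

*(i) Let $v\in\mathbb R^N$ satisfy $v\ge0$ and $\|v\|_1\le1$. The probability that $\mathcal E_K(t)$ holds, and that $z_j\le v_j$ for some $j\in K$ or $w_i\le\sum_j|M_{ij}|v_j$ for some $i\notin K$, is at most $3e\,g_k\|v\|_1\,p_K(t)$.*

*(ii) Let $\tau,\tau'\in(0,1]$. The probability that $\mathcal E_K(t)$ holds and some basic value is at most $\tau$ is at most $e\,h_k\tau\,p_K(t)$. The probability that $\mathcal E_K(t)$ holds and two distinct basic values are at most $\tau$ and $\tau'$ is at most $e\,h_k^2\tau\tau'\,p_K(t)$.*

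### 5.3 Summing over the path

Say that $K$ is *left* if the exact method visits $K$ and then pivots away from it.

**Proposition 5.** *For every kernel $K$,*
$$
\Pr(\mathcal G\text{ holds and }K\text{ is left})\le3e\,g_{k_K}\,(1+\|u^K\|_1)\int_0^Tp_K(t)\,dt .
$$

**Theorem 4.** *There are $k_1=O(k_0)$ and $\Gamma=O(PT)$, with absolute implied constants, such that with probability at least $0.93$ the event $\mathcal G$ holds and the exact method satisfies all of the following:*

- *it performs $O(P)$ pivots;*
- *every visited kernel has $k_K\le k_1$;*
- *the sum of $F_K$ over all visited kernels is at most $\Gamma$.*

Thm. 1 follows from Thm. 4, Prop. 1 and (2).

### 5.4 Inexact ratio tests

Define
$$
W:=6k_1\Gamma+3,\qquad\tau:=\frac1{200\,h_{k_1}^2WT},\qquad\omega_2:=\frac{\tau}{4W^2},\qquad\omega_1:=\frac{\tau\,\omega_2}{4W}.
$$
Since $k_0\le100T^2$ and $g_k\le10(k+1)L$, all of $W$, $1/\tau$, $1/\omega_1$ and $1/\omega_2$ are bounded by a polynomial in $\rho$ and $L$.

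**Proposition 6.** *With probability at least $0.9$, the conclusions of Thm. 4 hold together with the following.*

*(i) For every visited $K$, all entries of $\dot\beta^K$ and $\bar M^K$ are at most $W$ in absolute value. Every pivot element is at least $1/W$ in absolute value.*

*(ii) At the time of each pivot, in both the old and the new kernel, the vanishing basic value has slope at least $\tau$ in absolute value, and all other basic values are at least $\tau$.*

**Theorem 5.** *On the event of Prop. 6, every execution of Alg. 1 with tolerances $\omega_1,\omega_2$ visits an initial segment of the exact path. It returns a kernel and a time $t\ge T/2$ at which that kernel is optimal.*

Thm. 2 follows from Thm. 5 and Prop. 1.

### 5.5 What cannot be improved

**Proposition 7.**

*(i) There are LPs with $d=4$ and $\rho=O(n)$, for constant tolerances, on which every optimal basis has $\|A_{IJ}^{-1}\|\ge(3/2)^n$ after any change of $b$ within the tolerance. The same holds with $c$ in place of $b$.*

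*(ii) For every $\rho\ge4$ there is an LP on which every $(\delta,\epsilon)$-optimal basis has $\|A_{IJ}^{-1}\|\ge\rho/4$.*

*(iii) For every power of two $h$ and every integer $p\ge1$, there is an LP with $d_c=d=2h$ and $\rho=2p\sqrt h$ on which every $(\delta,\epsilon)$-optimal kernel has order $\Omega(\rho\sqrt d)$.*

Part (i) shows that neither perturbation can be dropped. Part (iii) shows that the bound on the order of the kernels is tight up to logarithms. It also shows that any method started at the slack basis may need $\Omega(\rho\sqrt d)$ pivots.

## 6 Quantum implementation

Alg. 1 needs only the list $K$, the number $t$, and two ratio tests per pivot. A ratio test in turn needs only estimates of individual coordinates.

**Proposition 8.** *Suppose that $\beta\ge-\frac\omega2\mathbf 1$ and $\|v\|_\infty\le W$, and that any coordinate of $\beta+sv$ can be evaluated to within $\omega/16$. Then RatioTest$(\beta,v,\bar s,\omega)$ reduces to $O(\log(2+\bar sW/\omega))$ searches over the $N$ coordinates.*

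The estimates can be obtained from a quantum linear systems algorithm, as in Nannicini (2024). The relevant matrix consists of the basic columns of $(\mathrm{Id}\ \ -M)$. By the computation behind (2), its condition number is at most $(1+\|A\|)^2(1+\Gamma)$, and the right-hand sides have norm $O(T\sqrt N)$. Every parameter in the cost of those subroutines is then polynomial in $N$ and $\rho$. Hence so is the cost of the entire run, even without QRAM.

With QRAM there is a faster option, because the kernels are small. We solve the kernel system classically and use quantum search only to scan the rows and columns. This gives Thm. 3. In that theorem we assume coherent access to the entries of $A$, to the lists of nonzeros of its rows and columns, and to $b$, $c$ and $\xi$. The table $\xi$ is drawn independently of the LP, and we do not charge for loading the tables.

## 7 Future research

For bounded $d$, the number of pivots needed lies between $\Omega(\rho)$ and $\tilde O(\rho^{3/2})$. The largest condition number on the path lies between $\Omega(\rho)$ and $\tilde O(\rho^{5/2})$. A method that changes its perturbation adaptively, so as to walk around thin cells, might close the second gap.

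We also do not know whether the largest-coefficient or steepest edge rule can be given similar guarantees. Our proof uses the fact that the path is a straight line in the space of data.

Finally, Thm. 2 insists on reproducing the exact path. A method that tolerates an occasional wrong pivot could work at much lower precision, and this is where quantum linear algebra would help most.

## Appendix A: Proofs

### A.1 Proofs from Section 3

*Proof of Prop. 1.* (i) We have $w-tw^*=M(z-tz^*)+\xi$. Skew-symmetry and complementarity give
$$
\xi^\top(z-tz^*)=(z-tz^*)^\top(w-tw^*)=-t(z^\top w^*+z^{*\top}w)\le0 .
$$
Hence $L\|z\|_1\le\xi^\top z\le3Lt$. Also $0=z^\top w=t\,q^\top z+\xi^\top z$. So $|q^\top z|\le3L$ for $t>0$, and $z=0$ for $t=0$.

(ii) If $q_i\ne q_i^0$, then $w_i\ge-3t+3t+L>0$ by (i), so $i\notin K$. Therefore $K$ remains optimal when $q$ is replaced by $q^0$. Define $x,y$ by $(x/\delta,y/\epsilon)=\rho z/t$. Then (3), with $q^0$ in place of $q$, is the optimality condition for the data
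$$
b'=b-\frac{\rho\delta}{t}\,\xi_{\rm rows},\qquad c'=c+\frac{\rho\epsilon}{t}\,\xi_{\rm cols}.
$$
Since $t\ge3L\rho$, the shifts lie in $(0,\delta]$ and $(0,\epsilon]$ respectively. The point $x^*$ is feasible for $b'$, so
$$
c^\top x\le c'^\top x\le c'^\top x^*\le c^\top x^*+\epsilon\|x^*\|_1 .
$$
In the other direction, $c^\top x\ge y^{*\top}Ax\ge b^\top y^*-\delta\|y^*\|_1$.

(iii) The vector $\beta^K(0)$ is an invertible linear function of $\xi$, and $\dot\beta^K$ is deterministic. So, almost surely, no basic value vanishes identically and no two vanish at the same time.

The kernel $\emptyset$ is optimal at $t=0$, with $w=\xi>0$. Suppose that $K$ stops being optimal at $t'<T$, where $\beta^K_a$ decreases through zero. Write $\bar M=\bar M^K$.

If $\bar M_{\cdot a}\ge0$, then $\bar M_{a\cdot}\le0$ by skew-symmetry. For $t>t'$, the $a$-th basic variable would then be negative for every $\nu\ge0$. This is impossible, because $z=tz^*$ and $w=tw^*+\xi$ are nonnegative and satisfy the equation in (3).

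So the second ratio test has a blocking index $a'$, with pivot element $\pi:=\bar M_{a'a}<0$. Its step $s^*$ is the value of a variable in a solution of (3). By (i), $s^*\le3T+3T+3L\le7T$.

The principal submatrix of $\bar M$ on $\{a,a'\}$ is nonsingular, so $K'=K\triangle\{a,a'\}$ is a kernel. Its tableau contains the inverse of that submatrix, and hence the entries $\pm1/\pi$. The two new basic values are $-\beta^K_{a'}(t)/\pi$ and $\beta^K_a(t)/\pi$. At $t'$, the first equals $s^*$, and the second is zero and increasing. The other basic values of $K'$ at $t'$ are the corresponding entries of $\beta^K(t')+s^*\bar M_{\cdot a}\ge0$.

Only one basic value of $K'$ vanishes at $t'$. So $K'$ is optimal on an interval of positive length that starts at $t'$. The times at which a given kernel is optimal form an interval, so no kernel is visited twice. $\square$

### A.2 Proofs from Section 5.1

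*Proof of Prop. 2.* Let $C_K$ be the set of pairs $(t,\xi)$ with $t\in[0,T]$ that satisfy the conditions defining $p_K(t)$. Fix $\lambda>0$ and $\mu\ge0$. On $C_K$, with $z$ the basic solution of $K$, define the affine map
$$
\Psi_K(t,\xi):=(t-\mu\,q^\top z,\ \ \xi-\lambda z).
$$

*The images are disjoint.* Suppose that a point of $C_K$ and a point of $C_{K'}$ have the same image. Let $(z,w)$ and $(z',w')$ be their solutions, and let $\Delta$ denote differences. Then $\Delta t=\mu\,q^\top\Delta z$ and $\Delta\xi=\lambda\Delta z$. Therefore
$$
0\ge-z^\top w'-z'^\top w=\Delta z^\top\Delta w=\Delta z^\top(q\,\Delta t+\Delta\xi)=\mu(q^\top\Delta z)^2+\lambda\|\Delta z\|^2 .
$$
Hence $z=z'$, and the two points coincide. Since $K$ is the support of $z$, also $K=K'$.

*The Jacobian.* Write $H=H_K$ and $u=u^K$. Skew-symmetry of $H$ gives $-q^\top z=u^\top\xi_K$. The map $\Psi_K$ fixes $\xi_{\bar K}$, and its derivative in $(t,\xi_K)$ is
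$$
\begin{pmatrix}1&\mu u^\top\\-\lambda u&\mathrm{Id}+\lambda H\end{pmatrix}.
$$
The determinant of this matrix is
$$
D_K=\det(\mathrm{Id}+\lambda H)\,\big(1+\lambda\mu\,u^\top(\mathrm{Id}+\lambda H)^{-1}u\big).
$$
Let $\sigma_1,\dots,\sigma_{k_K}$ be the singular values of $A_{IJ}$. The eigenvalues of $H$ are $\pm i/\sigma_l$, so
$$
\det(\mathrm{Id}+\lambda H)=\prod_l(1+\lambda^2\sigma_l^{-2})\ge1+\lambda^2F_K^2\ge 1+\lambda^2\|H\|^2. \tag{6}
$$
The symmetric part of $(\mathrm{Id}+\lambda H)^{-1}$ is $(\mathrm{Id}+\lambda^2H^\top H)^{-1}$. So the quadratic form in $D_K$ is at least $\|u\|^2/(1+\lambda^2\|H\|^2)$. With (6), this gives $D_K>0$ and $D_K\ge\lambda\mu\|u\|^2$.

*Change of variables.* By (5), on $C_K$ the density of the perturbation at $\xi$ is at most $e^{\lambda\|z\|_1}\le e^{4\lambda T}$ times its density at $\xi-\lambda z$.

First take $\mu=0$ and fix $t$. The disjoint images have total probability at most one, so
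$$
\sum_Kp_K(t)\det(\mathrm{Id}+\lambda H_K)\le e^{4\lambda T}. \tag{7}
$$
Letting $\lambda\to0$ gives the first claim in (i). Taking $\lambda=1/(4T)$ and using (6) gives the second.

For (ii), let $k_K=k$ and $s:=\min\{k,d_c\}$. Then $\sum_l\sigma_l^2=\|A_{IJ}\|_F^2\le ks$. The function $x\mapsto\ln(1+\lambda^2/x)$ is convex and decreasing. So for $\lambda=\sqrt s$, the product in (6) is at least $2^k$. If $k\ge k_0$, then $4T\sqrt s\le0.4k$. By (7), the sum in (ii) is at most $2^{-k}e^{0.4k}\le e^{-k/4}$.

For (iii), take $\lambda=1/(4T)$ and $\mu=T/(4L)$. The time coordinate of every image lies in $[-T,2T]$, so
$$
\sum_KD_K\int_0^Tp_K(t)\,dt\le3eT .
$$
Since $D_K\ge\|u^K\|^2/(16L)$, we obtain $\int_0^T\sum_Kp_K(t)\|u^K\|^2\,dt\le48eTL$. Adding $\int_0^T\sum_Kp_K(t)\,dt\le T$ proves (iii). $\square$

### A.3 Proofs from Section 5.2

*Proof of Prop. 3.* Fix a kernel $K$ of order $k$ and an index $a$. If $\dot\beta^K_a=0$, then almost surely $\beta^K_a$ never vanishes. Otherwise, condition on $\xi_K$ and $\xi_a$. This determines the root $t$ of $\beta^K_a$, and it determines all $\theta_i$ at that time.

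The slacks with $i\notin K\cup\{a\}$ are conditionally independent. They are all nonnegative with probability
$$
\prod_{i\notin K\cup\{a\}}(1-\Phi(\theta_i))\le e^{1-\chi_K}.
$$
So the pair $(K,a)$ violates the claim with probability at most $e^{1-\Lambda_k}$. There are at most $N^{2k+1}\le e^{(2k+1)L}$ pairs of order $k$. The total failure probability is at most $e\sum_{k\ge0}e^{-(k+2)L}<0.01$. $\square$

*Proof of Prop. 4.* Write $g=g_k$ and $\Lambda=\Lambda_k$. The density of $z_K$, jointly with the event $w_{\bar K}\ge0$, is
$$
f(z)=|\det M_{KK}|\prod_{i\in K}\varphi(\theta_i)\prod_{i\notin K}(1-\Phi(\theta_i)).
$$
Let $Z$ be the set of $z\in\mathbb R^K$ with $z\ge0$, $\|z\|_1\le3T$, $|q^\top z|\le3L$ and $\chi_K\le\Lambda$. Then $\mathcal E_K(t)$ is the event that $z_K\in Z$ and $w_{\bar K}\ge0$.

*Small coordinates of $z$.* Let $z\in Z$, and let $r\in\mathbb R^K$ satisfy $r\ge0$ and $\|r\|_1\le1/g\le1$. Between $z$ and $z+r$, each $\theta_i$ changes by at most one, so $\chi_K\le e\Lambda$ by (5). On this segment,
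$$
|\partial_j\ln f|\le\sum_{i\in K}|M_{ij}|+\sum_{i\notin K}|M_{ij}|\,\Phi(\theta_i)\le\min\{d,\,k+e\Lambda\}\le g .
$$
Hence $f(z)\le e\,f(z+r)$. Moreover $\|z+r\|_1\le4T$ and $|q^\top(z+r)|\le4L$. So $z+r$ lies in the region over which $f$ integrates to $p_K(t)$.

Now let $S\subseteq K$ with $|S|\le2$, and average the inequality $f(z)\le e\,f(z+r)$ over $r\in[0,1/(2g)]^S$. A given point $z+r$ arises, from points $z\in Z$ with $z_j\le\tau_j$ for all $j\in S$, for a set of $r$ of measure at most $\prod_{j\in S}\tau_j$. Therefore
$$
\int_{z\in Z,\ z_j\le\tau_j\ (j\in S)}f(z)\,dz\ \le\ e\,p_K(t)\prod_{j\in S}(2g\tau_j). \tag{8}
$$
For $S=\emptyset$, the integral is at most $p_K(t)$ by inclusion.

*Small slacks.* Given $z_K$ and the event $w_{\bar K}\ge0$, the slacks are independent. By (5), for $\tau\le1$, the conditional probability that $w_i\le\tau$ is
$$
1-\exp\Big(-\int_0^\tau\Phi(\theta_i+s)\,ds\Big)\le e\,\tau\,\Phi(\theta_i). \tag{9}
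$$

For (i), the indices in $K$ contribute at most $2eg\|v\|_1p_K(t)$ by (8). By (9), the remaining indices contribute at most
$$
e\,p_K(t)\max_{z\in Z}\sum_jv_j\sum_{i\notin K}|M_{ij}|\,\Phi(\theta_i)\le e\,p_K(t)\,\|v\|_1\min\{d,\Lambda\}\le e\,g\|v\|_1p_K(t).
$$

For (ii), apply a union bound over indices, or over ordered pairs of indices. By (8), the $2k$ indices in $K$ together contribute a factor $4kg$ times the threshold. By (9), the indices outside $K$ together contribute a factor $e\Lambda$ times the threshold. These two factors sum to $h_k$. $\square$

### A.4 Proofs from Section 5.3

*Proof of Prop. 5.* Extend $u=u^K$ by zeros, and put $v:=|u|+z^*$, so that $\|v\|_1\le1+\|u\|_1$. A basic value $z_j$ decreases at rate at most $v_j$. Since $q\ge-Mz^*$, a slack $w_i$ decreases at rate
$$
-(Mu)_i-q_i\le\sum_j|M_{ij}|v_j .
$$

Suppose that $\mathcal G$ holds and that $K$ is left at time $t'$. For all small $\Delta>0$ and all $t\in(t'-\Delta,t')$, the event $\mathcal E_K(t)$ holds. This follows from Prop. 1, Prop. 3 and the continuity of $\chi_K$. For these $t$, the event of Prop. 4(i) holds with the vector $\Delta v$. Call that event $\mathcal A(t,\Delta)$.

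We have shown that
$$
\mathbb 1[\mathcal G\text{ holds and }K\text{ is left}]\le\liminf_{\Delta\to0}\frac1\Delta\int_0^T\mathbb 1[\mathcal A(t,\Delta)]\,dt .
$$
Taking expectations, the claim follows from Fatou's lemma, Fubini's theorem and Prop. 4(i). $\square$

*Proof of Thm. 4.* We have $(1+\|u^K\|_1)^2\le(2k_K+1)(1+\|u^K\|^2)$. Combine Prop. 5 with the Cauchy-Schwarz inequality and Prop. 2(iii). For any deterministic weights $\alpha_K\ge0$, this gives
$$
\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{K\text{ left}}\alpha_K\Big]\le3e\sqrt{132\,TL}\,\Big(\int_0^T\sum_K\alpha_K^2\,g_{k_K}^2(2k_K+1)\,p_K(t)\,dt\Big)^{1/2}. \tag{10}
$$

*Order of the kernels.* Let $k_1=\lceil Ck_0\rceil$ and $\alpha_K=\mathbb 1[k_K\ge k_1]$. Since $T,L\le k_0$, Prop. 2(ii) bounds the right-hand side of (10) by
$$
O(k_0^{5/2})\Big(\sum_{k\ge k_1}k^3e^{-k/4}\Big)^{1/2}.
$$
This is at most $0.01$ if $C$ is a large enough absolute constant. A pivot changes the order by at most one. So, on $\mathcal G$ and outside an event of probability $0.01$, every visited kernel has order at most $k_1$, including the last one.

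*Number of pivots.* Take $\alpha_K=\mathbb 1[k_K\le k_1]$. For these kernels, $g_{k_K}=O(\min\{d,k_0L\})$. By the first part of Prop. 2(i), the right-hand side of (10) is $O(P)$.

*Conditioning.* Take $\alpha_K=F_K\,\mathbb 1[k_K\le k_1]$. By the second part of Prop. 2(i), the right-hand side of (10) is $O(PT)$. The last kernel $K$ is optimal at time $T$, so Props. 1(i) and 2(i) give $\mathbb E[\mathbb 1_{\mathcal G}F_K^2]\le16eT^2$.

Apply Markov's inequality to these three expectations, with failure probability $0.01$ each. Together with $\Pr(\mathcal G)\ge0.97$ and the bound on the order, the probability of success is at least $0.93$. $\square$

### A.5 Proofs from Section 5.4

*Proof of Prop. 6.* Call $K$ *regular* if $k_K\le k_1$ and $F_K\le\Gamma$. On the event of Thm. 4, every visited kernel is regular.

(i) For regular $K$, we have $\|u^K\|_1\le\sqrt{2k_1}\,\Gamma\,\|q_K\|\le6k_1\Gamma$. So all slopes are at most $W$ in absolute value. Each row of $M_{\bar KK}$ has norm at most $\sqrt{k_1}$, so the entries of (4) are at most $1+k_1\Gamma\le W$. The bound on the pivot elements follows from Prop. 1(iii).

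(ii) Fix a regular $K$. Suppose that $\mathcal G$ holds and that $K$ is entered or left at time $t'$. Consider the interval of length $\Delta$ adjacent to $t'$ on which $K$ is optimal. For small $\Delta$, the event $\mathcal E_K(t)$ holds throughout this interval.

- If the vanishing value has slope less than $\tau$ in absolute value, then it is at most $\tau\Delta$ on the interval.
- If another basic value is less than $\tau$ at $t'$, then for small $\Delta$ two basic values are at most $W\Delta$ and $\tau$ on the interval.

Argue as in the proof of Prop. 5, now using Prop. 4(ii). The probability that one of these cases occurs for $K$ is at most
$$
e\,(h_{k_1}\tau+h_{k_1}^2W\tau)\int_0^Tp_K(t)\,dt .
$$
By Prop. 2(i), the sum over all regular $K$ is at most $2e\,h_{k_1}^2WT\tau<0.03$. $\square$

*Proof of Thm. 5.* We prove by induction that, at the start of step 4, the kernel $K$ lies on the exact path and is optimal at the current time. This holds initially.

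If $K$ is the last kernel of the exact path, then it is optimal up to time $T$. The only admissible answer in step 4 is "none", and the output is correct. Otherwise, let the exact method leave $K$ at time $t'$, with indices $a,a'$, step $s^*$ and next kernel $K'$.

*The first test.* Suppose that the answer is "none". Then $\beta^K_a(T)\ge-\omega_1$, so $T-t'\le\omega_1/\tau\le1$. Hence $K$ is optimal at the returned time, which is at least $T-1\ge T/2$.

Suppose instead that the test moves to a time $\tilde t$. Some basic value is negative there, so $\tilde t>t'$. Since $\beta^K_a(\tilde t)\ge-\omega_1$, we have $\tilde t-t'\le\omega_1/\tau$. Therefore
$$
\|\beta^K(\tilde t)-\beta^K(t')\|_\infty\le W\omega_1/\tau=\omega_2/4<\tau. \tag{11}
$$
All basic values other than the $a$-th are thus positive at $\tilde t$, and the test returns $a$.

*The second test.* Let $\zeta(s):=\beta^K(t')+s\bar M^K_{\cdot a}$. By (11), the vector examined by the test is within $\omega_2/4$ of $\zeta(s)$ in every coordinate. We know three things about $\zeta$:

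- $\zeta_a$ is identically zero.
- $\zeta_{a'}$ vanishes at $s^*\le7T$ and has slope at most $-1/W$.
- Every other coordinate is at least $\tau$ at $s^*$, because there it is a basic value of $K'$.

By the second fact, $\zeta_{a'}(8T)\le-T/W<-2\omega_2$. So the answer cannot be "none".

Let $(s,j)$ be the answer. Then $\zeta_j(s)\le-\omega_2/4<0$, so $s>s^*$ and $j\ne a$. Also $\zeta_{a'}(s)\ge-2\omega_2$, so $s-s^*\le2W\omega_2$. Every coordinate other than $a$ and $a'$ is then at least $\tau-2W^2\omega_2=\tau/2$ at $s$. Hence $j=a'$.

Finally, $K'$ is optimal at $\tilde t$. Its vanishing value is increasing, and its other values change by at most $W\omega_1/\tau<\tau$ between $t'$ and $\tilde t$. $\square$

### A.6 Proofs from Section 5.5

*Proof of Prop. 7.* (i) Take (1), with every row multiplied by $1/2$, and let $\delta=\epsilon=1/20$. We calculate in the unscaled form, in which each right-hand side changes by at most $0.1$.

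Define $\bar x$ recursively, by letting $\bar x_l$ be the smallest value allowed by the rows of level $l$. By induction, $\bar x_l\in[0.9,2.75]$, since $1.1+\frac32\cdot1.1=2.75$.

Choose one row of each level that is tight at $\bar x$. Their multipliers satisfy $Y_n=c_n$ and $|Y_l-c_l|\le\frac32Y_{l+1}$. By backward induction, $Y_l\in[c_l/4,\,2c_l]$. All these multipliers are positive, so $\bar x$ is the unique optimal solution. This also shows that $\rho=O(n)$.

Since $\bar x>0$, every optimal basis contains all $n+1$ structural variables, so $|I|=n+1$. The total multipliers of the levels obey the same recursion as the $Y_l$, so they are positive. Hence $I$ contains exactly one row of each level. The kernel is then bidiagonal, and its inverse has an entry of absolute value at least $(3/2)^n$. The statement for $c$ follows by passing to the dual LP.

(ii) Let $m=n=1$, $A=b=c=4/\rho$ and $\delta=\epsilon=2/\rho$. Then $x^*=y^*=1$. The slack basis is infeasible for every admissible right-hand side. The only other basis has $\|A_{IJ}^{-1}\|=\rho/4$.

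(iii) Let $U$ be an $h\times h$ Hadamard matrix whose first row is all ones. Impose $Ux=e_1$ as pairs of inequalities, with $c=0$ and $\delta=1/(2\sqrt h)$. Then $x^*=\mathbf 1/h$ and $y^*=0$.

If $\|Ux-e_1\|_\infty\le\delta$, then
$$
\|x-x^*\|=\|Ux-e_1\|/\sqrt h\le\delta .
$$
So at most $h^2\delta^2=h/4$ coordinates of $x$ vanish. For $p$ independent copies we have $\rho=2p\sqrt h$, and the kernel has order at least $3ph/4=\Omega(\rho\sqrt d)$. $\square$

### A.7 Proofs from Section 6

*Proof of Prop. 8.* For a given $s$, search for a coordinate whose estimate is at most $-3\omega/4$. At $s=0$ there is none. If there is none at $\bar s$, then all true values at $\bar s$ are at least $-13\omega/16$, and we answer "none".

Otherwise we bisect. We keep an interval such that the search fails at its left end and succeeds at its right end, and we stop when its length is at most $\omega/(16W)$. At the right end, all true values are at least $-14\omega/16$, and the coordinate found has true value at most $-11\omega/16$. This is an admissible answer. $\square$

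*Proof of Thm. 3.* Assume the event of Prop. 6. By Thms. 4 and 5, there are $\tilde O(\Pi)$ rounds, and every kernel has order at most $k_1=\tilde O(\bar k)$. The hypotheses of Prop. 8 hold for both tests, since $\omega_1\le\omega_2/2$.

Each kernel has norm at most $k_1$ and inverse of norm at most $\Gamma$. All required accuracies are inverse polynomials in $\rho$ and $L$. So Householder QR factorization, which is backward stable (Higham, 2002), solves the kernel systems accurately enough with $\tilde O(1)$ bits per number, in time $\tilde O(\bar k^3)$. In particular, only $\tilde O(1)$ bits of each entry of $A$, $q$ and $\xi$ are ever read.

We store the solutions in QRAM. Any coordinate of $\beta+sv$ can then be evaluated in time $\tilde O(\min\{\bar k,d\})$, by summing either over the kernel or over the nonzeros of one row of $M$.

Quantum search finds a marked coordinate, or reports that there is none, with $O(\sqrt N)$ evaluations and constant error probability (Boyer et al., 1998). We repeat each search $\tilde O(1)$ times, so that all searches in the run succeed with probability at least $0.9$.

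Each round thus costs $\tilde O(\sqrt N\min\{\bar k,d\}+\bar k^3)$. We stop the algorithm if it exceeds the resulting bound. It succeeds with probability at least $0.8$. $\square$
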